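# A short proof of the convergence guarantees for forecasting in scale-free noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting a signal from a noisy record requires a causal filter, and computing that filter requires an approximation whose error can be controlled. Kryhin, Mouzykantskii, and Sudhir recently proposed such an approximation for noise with power-law spectra. They rescale the data so that the observation spectrum lies between positive constants and the cross-spectrum is square-integrable, and then truncate a Toeplitz system at order $n$. The truncated filter converges in mean square, and it converges uniformly if the data have summable expansion coefficients. Its error is $O(n^{1-m-\alpha})$ if the data, carried to the unit circle, are of class $C^{m,\alpha}$ with $m\ge1$ and $0<\alpha<1$. We prove these guarantees using an orthogonal projection, a geometric series, and Cauchy's formula. No Wiener–Hopf factorization or inversion theorem for Banach algebras is needed.

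**Introduction.** The best linear forecast of a stationary signal is given by the causal Wiener filter [1]. The classical formula for it requires a factorization of the observation spectrum, which is hard to carry out when the spectrum follows a fractional power law. Kryhin, Mouzykantskii, and Sudhir [2] replace this step by a finite linear system. Their Theorem 2 prepares the data, Theorem 4 gives mean-square convergence, and Theorem 5 gives uniform convergence, smoothness, and rates. Theorem 5 is the strongest of these results and accounts for most of the work. Factorization returns in its proof, which uses decomposing Banach algebras, the index criterion for Toeplitz operators, Wiener's $1/f$ lemma, and the boundedness of the Riesz projector on Hölder classes.

Two facts lie behind that theorem. The first is that the inverses of the truncated matrices are bounded on $\ell^1$, uniformly in their size. Appendix G of Ref. [2] infers this from an eigenvalue bound, which controls only the $\ell^2$ norm. The fact itself is Baxter's inequality [3], whose usual proofs rest on Wiener–Hopf factorization [3–5]. Related estimates follow from Riemann–Hilbert methods [6], and Ref. [7] applies inequalities of this type to causal filters in discrete time. For positive matrices, Gröchenig, Rzeszotnik, and Strohmer [8] analyze truncation through noncommutative versions of Wiener's lemma instead. The second fact is that the filter is as smooth as the data. This too is usually obtained by factorization [5].

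We prove both facts directly, for positive spectra. For the first, we expand a geometric series into products and count the frequencies in each product. For the second, we estimate the residual of the filter equation and then divide by the spectrum. Together with a projection argument, this proves Theorems 2, 4, and 5 of Ref. [2], which are Theorems 1, 2, and 3 below. The smoothness hypothesis of the last theorem is stated on two adjoining frequency ranges, and we take derivatives at the junctions in the ordinary two-sided sense. An example shows that the conclusion is false with one-sided derivatives.

The ingredients have precedents. Newman [9] proved Wiener's lemma by combining a geometric series with a splitting into a polynomial and a small tail. Comparing $\ell^1$ and $\ell^2$ norms by counting supports is familiar from convolution on groups of polynomial growth [10]. Polynomial approximation of the inverse of a banded matrix appears in Refs. [11, 12], but the resulting $\ell^1$ bounds grow with the bandwidth, so they do not pass directly to a limit. Our expansion avoids this by treating each remote diagonal as a shift. The smoothness argument uses the derivative criterion of Hardy and Littlewood [13], and is a form of the observation of Havin and Shamoyan [14] that Toeplitz operators with bounded anti-analytic symbols preserve analytic Hölder classes. We assume none of these results.

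**Wiener filter as a projection.** Let a signal $x$ and an observation $y$ be jointly weak-stationary, with spectral data $(S_{xy},S_{yy})$. Up to a factor $2\pi$ and a term independent of the filter, the error variance of a filter with frequency response $h$ is

$$
V[h]=\int_{\mathbb R}S_{yy}\left|h-\frac{S_{xy}}{S_{yy}}\right|^2d\omega . \tag{1}
$$

Let $H^2\subset L^2(\mathbb R)$ consist of the Fourier transforms, with kernel $e^{i\omega t}$, of square-integrable functions supported on $t\ge0$. Let $\mathcal G_+$ be the orthogonal projector onto $H^2$, and put $\mathcal G_-=\mathcal I-\mathcal G_+$. The *causal filters* are the elements of the closure of $H^2\cap L^2(S_{yy}d\omega)$ in $L^2(S_{yy}d\omega)$. They describe mean-square limits of estimates built from past observations.

We call measurable data *regular* if, for some constants $a$ and $b$,

$$
S_{xy}\in L^2(\mathbb R),\qquad 0<a\le S_{yy}\le b<\infty . \tag{2}
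$$

For regular data the weighted norm is equivalent to the $L^2$ norm. The causal filters are then exactly $H^2$, and $V[h]$ is the squared weighted distance from $h$ to $S_{xy}/S_{yy}$. By the projection theorem, each closed subspace $M\subset L^2(\mathbb R)$ contains exactly one minimizer of $V$, characterized by

$$
h\in M,\qquad S_{yy}h-S_{xy}\perp M\quad\text{in }L^2(\mathbb R). \tag{3}
$$

Taking $M=H^2$ shows that the optimal causal filter is the unique $L^2$ solution of

$$
\mathcal G_+[S_{yy}h]=\mathcal G_+[S_{xy}],\qquad \mathcal G_-[h]=0. \tag{4}
$$

**Reduction of scale-free data.** Power-law spectra are generally not regular. However, Eq. (1) is unchanged by the substitution of Ref. [2],

$$
h'=h/f,\qquad S'_{xy}=\bar fS_{xy},\qquad S'_{yy}=|f|^2S_{yy}, \tag{5}
$$

and $f$ can be chosen to cancel the power laws.

**Theorem 1.** *Let $S_{xy}$ and $S_{yy}>0$ be continuous on $\mathbb R\setminus\{0\}$, with*

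$$
\begin{aligned}
S_{xy}&=O(|\omega|^{-\alpha_x}),& S_{yy}&\sim A_y|\omega|^{-\alpha_y}&&(|\omega|\to\infty),\\
S_{xy}&=O(|\omega|^{-\beta_x}),& S_{yy}&\sim B_y|\omega|^{-\beta_y}&&(\omega\to0),
\end{aligned}
$$

*where $A_y,B_y>0$, $2\alpha_x-\alpha_y>1$, and $2\beta_x-\beta_y<1$. Let $f$ be continuous and nonzero on $\mathbb R\setminus\{0\}$, with $|f|\sim|\omega|^{\alpha_y/2}$ at infinity and $|f|\sim|\omega|^{\beta_y/2}$ at zero.*

*Then $S'_{yy}$ tends to $A_y$ at infinity and to $B_y$ at zero, and $S'_{xy}=o(|\omega|^{-1/2})$ in both limits. The modified data are regular, so their optimal causal filter $h'$ belongs to $L^2(\mathbb R)$ and solves Eq. (4) for those data. For the choice $f=\omega^{\beta_y/2}(\omega+i)^{(\alpha_y-\beta_y)/2}$, with branches analytic in the upper half plane, $fh'$ is the unique optimal causal filter for the original data.*

The verification is in Appendix A. From now on the data are regular, and we drop the primes.

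**Passage to the unit circle.** Put $\omega=\tan(u/2)$, so that $e^{iu}=(1+i\omega)/(1-i\omega)$. The basis of Ref. [2] consists of the Fourier transforms of the classical Laguerre functions,

$$
\phi_k(\omega)=\phi_0(\omega)e^{iku},\qquad \phi_0(\omega)=\frac{\pi^{-1/2}}{1-i\omega}=\frac{1+e^{iu}}{2\sqrt\pi},\qquad k\in\mathbb Z. \tag{6}
$$

Since $|\phi_0|^2d\omega=du/2\pi$, division by $\phi_0$ is a unitary map from $L^2(\mathbb R)$ onto $L^2(\mathbb T,du/2\pi)$. It sends $\phi_k$ to $e_k=e^{iku}$, so the $\phi_k$ form an orthonormal basis. For $k\ge0$, the function $\phi_k$ is a linear combination of the functions

$$
(1-i\omega)^{-j-1}=\int_0^\infty \frac{t^j}{j!}\,e^{-t}e^{i\omega t}\,dt,\qquad 0\le j\le k,
$$

and so lies in $H^2$. Its conjugate $\phi_{-k-1}$ is the transform of a function supported on $t\le0$, and is orthogonal to $H^2$. Hence $\{\phi_k\}_{k\ge0}$ is a basis of $H^2$.

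Write the optimal filter as $h=\sum_{k\ge0}h_k\phi_k$, and define three functions on the circle:

$$
s=S_{yy},\qquad g=S_{xy}/\phi_0,\qquad v=h/\phi_0 .
$$

Their Fourier coefficients are, respectively, $t_k=\int_{-\pi}^{\pi}s\,e^{-iku}du/2\pi$, $S_{xy,k}=\langle\phi_k,S_{xy}\rangle$, and $h_k$. The *truncated filter* $h^{(n)}=\sum_{k=0}^nh^{(n)}_k\phi_k$ is defined by

$$
\sum_{l=0}^nt_{k-l}h_l^{(n)}=S_{xy,k},\qquad 0\le k\le n. \tag{7}
$$

We set $h_k^{(n)}=0$ for $k>n$ and $v^{(n)}=h^{(n)}/\phi_0$. Let $P_n$ retain the Fourier modes $0\le k\le n$, where $n=\infty$ is allowed. Equations (4) and (7) then read

$$
P_\infty(sv)=P_\infty g,\qquad P_n(sv^{(n)})=P_ng. \tag{8}
$$

**Accuracy of the truncated filter.** Equation (7) is Eq. (3) for $M=\operatorname{span}(\phi_0,\dots,\phi_n)$, so it has exactly one solution. Because $M\subset H^2$, projecting onto $M$ is the same as projecting first onto $H^2$ and then onto $M$. Thus $h^{(n)}$ is the point of $M$ nearest to $h$ in the weighted norm. Comparing it with $\sum_{k=0}^nh_k\phi_k$ and using Eq. (2) proves the next theorem. This is Céa's argument [15].

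**Theorem 2.** *For regular data, the optimal causal filter $h\in L^2(\mathbb R)$, its coefficients $h_k$, and every truncated filter exist and are unique. Moreover,*

$$
\|h^{(n)}-h\|_{L^2(\mathbb R)}^2\le\frac ba\sum_{k>n}|h_k|^2\longrightarrow0 .
$$

*In particular, $h_k^{(n)}\to h_k$ for every $k$.*

The main theorem strengthens this to uniform convergence, and gives a rate for smooth data.

**Theorem 3.** *Let the data be regular.*

*(a) Suppose that $\sum_{k\ge0}|t_k|$ and $\sum_{k\ge0}|S_{xy,k}|$ are finite. Then $\sum_k|h_k|<\infty$, and there is a constant $C$, depending only on $S_{yy}$, such that for all $n\ge0$,*

$$
\sqrt\pi\,\sup_\omega|h^{(n)}(\omega)-h(\omega)|\le\sum_{k\ge0}|h^{(n)}_k-h_k|\le C\sum_{k>n}|h_k| . \tag{9}
$$

*Consequently $\sum_kh_k\phi_k$ converges absolutely and uniformly, $h^{(n)}\to h$ uniformly on $\mathbb R$, and $h_k^{(n)}\to h_k$ uniformly in $k$.*

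*(b) Let $m\ge1$ be an integer, $0<\alpha<1$, and $\omega_0>0$. Suppose that the data are of class $C^{m,\alpha}$ on $[-\omega_0,\omega_0]$, and that $S_{yy}(1/\omega)$ and $(1+i/\omega)S_{xy}(1/\omega)$ are of class $C^{m,\alpha}$ on $[-\omega_0^{-1},\omega_0^{-1}]$. Derivatives at the endpoints are two-sided, meaning that the left and right derivatives up to order $m$ agree there. Then the hypotheses of (a) hold, and:*

1. *$h(\omega)$ and $h(1/\omega)$ are of class $C^{m,\alpha}$ on these respective intervals;*
2. *$h_k=O(k^{-m-\alpha})$;*
3. *$\sup_\omega|h^{(n)}(\omega)-h(\omega)|=O(n^{1-m-\alpha})$;*
4. *$\sup_k|h_k^{(n)}-h_k|=O(n^{1-m-\alpha})$.*

The complete proof is in Appendix B. For (a), we split $1-s/b$ into one trigonometric polynomial and a tail of single modes. A single mode shifts a set of frequencies without spreading it. A product of $j$ pieces therefore spreads one frequency over only $O(j)$ frequencies, even with projections between the factors. Passing from $\ell^2$ to $\ell^1$ costs a factor $O(\sqrt j)$, which a geometric series absorbs.

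For (b), the residual $w=sv-g$ is analytic below the real $u$ axis, while $v$ is analytic above it. This lets us subtract the Taylor polynomials of $s$ and $g$ inside Cauchy's formula for $w$. It follows that $w$ is smooth, and hence so is $v=(w+g)/s$.

**Effect of a kink in the data.** The convention on endpoints in Theorem 3(b) is necessary. Take $\omega_0=1$, $S_{yy}=1$, and

$$
S_{xy}(\omega)=\phi_0(\omega)\max\left\{0,\frac{1-\omega^2}{1+\omega^2}\right\}.
$$

With one-sided derivatives, these data are infinitely smooth on both frequency ranges. Here $g=\max\{0,\cos u\}$ and $v=P_\infty g$, so that

$$
h_0=\frac1\pi,\qquad h_1=\frac14,\qquad h_k=\frac{\cos(k\pi/2)}{\pi(1-k^2)}\quad(k\ge2).
$$

The hypotheses of (a) hold, but conclusion 2 fails for every $m\ge2$. Summing the series gives

$$
v(\pi/2+\theta)=\frac1{2\pi}+\frac i4e^{i\theta}-\frac i\pi\sin\theta\,\operatorname{artanh}e^{i\theta}.
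$$

The last term is of order $\theta\log|\theta|$ near zero. Thus $h$ has no finite one-sided derivative at $\omega=1$, and conclusion 1 fails for every $m\ge1$.

**Conclusion.** The algorithm of Ref. [2] avoids Wiener–Hopf factorization, and its convergence guarantees can be proved without it as well. For regular data, existence and mean-square convergence follow from orthogonal projection. For summable coefficients, uniform convergence follows from a geometric series. For Hölder data on the circle, the rate follows from one contour integral. The classical theory also covers complex-valued symbols, whereas our argument relies on the positivity of a power spectrum.

## Appendix A: Proof of Theorem 1

The function $S'_{yy}$ is positive and continuous away from zero, with limits $B_y$ at zero and $A_y$ at infinity. It therefore lies between two positive constants. The function $S'_{xy}$ is continuous away from zero. It is $O(|\omega|^{\alpha_y/2-\alpha_x})$ at infinity, where the exponent is below $-1/2$, and $O(|\omega|^{\beta_y/2-\beta_x})$ at zero, where the exponent is above $-1/2$. Hence it is square-integrable, and $o(|\omega|^{-1/2})$ in both limits. The modified data are regular, and Eq. (4) applies.

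For the last assertion, the invariance of $V$ under Eq. (5) leaves only one thing to check: the causal filters for the original data are exactly $fH^2$. Multiplication by $f$ is an isomorphism from $L^2(\mathbb R)$ onto $L^2(S_{yy}d\omega)$, so $fH^2$ is closed in the latter space. Fix an integer $N\ge\max(|\alpha_y|,|\beta_y|)/2$ and put

$$
\chi_\varepsilon(\omega)=\left[\frac{\omega}{(\omega+i\varepsilon)(1-i\varepsilon\omega)}\right]^N,\qquad\varepsilon>0 .
$$

On the real line, $|\chi_\varepsilon|\le1$ and $\chi_\varepsilon\to1$ almost everywhere as $\varepsilon\to0$. The functions $\chi_\varepsilon f$ and $\chi_\varepsilon/f$ are bounded and analytic in the upper half plane. Multiplication by either preserves $H^2$, since by the Paley–Wiener theorem $H^2$ consists of the boundary values of functions analytic there with uniformly bounded $L^2$ norms on horizontal lines.

We now apply dominated convergence twice. If $\psi\in H^2$, then $\chi_\varepsilon f\psi\in H^2$ tends to $f\psi$ in $L^2(S_{yy}d\omega)$, so $f\psi$ is causal. If $\psi\in H^2\cap L^2(S_{yy}d\omega)$, then $\chi_\varepsilon\psi/f\in H^2$ tends to $\psi/f$ in $L^2(\mathbb R)$, so $\psi\in fH^2$. Since $fH^2$ is closed, it contains every causal filter. ∎

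## Appendix B: Proof of Theorem 3

For $\psi=\sum_k\psi_ke_k\in L^2(\mathbb T)$, write $\|\psi\|_{\mathbb W}=\sum_k|\psi_k|$, allowing the value $\infty$. Let $\mathbb W$ be the set of functions for which this is finite. Multiplying series gives $\|s\psi\|_{\mathbb W}\le\|s\|_{\mathbb W}\|\psi\|_{\mathbb W}$. The projector $P_n$ increases neither this norm nor the $L^2$ norm.

### 1. Summable data

**Lemma B.1.** *Let $s\in\mathbb W$ satisfy $0<a\le s\le b$. There is a constant $K$ such that, for all $0\le n\le\infty$ and all $\psi\in P_nL^2(\mathbb T)$,*

$$
\|\psi\|_{\mathbb W}\le K\,\|P_n(s\psi)\|_{\mathbb W}.
$$

*Proof.* Put $r=1-s/b$, so that $\|r\|_\infty\le1-a/b$. Choose $d$ with $\sum_{|k|>d}|r_k|<a/(2b)$. Write $r=\sum_\nu p_\nu$, where one piece is the block $\sum_{|k|\le d}r_ke_k$ and the others are the single modes $r_ke_k$ with $|k|>d$. Then

$$
\rho:=\sum_\nu\|p_\nu\|_\infty\le\|r\|_\infty+2\sum_{|k|>d}|r_k|<1 .
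$$

Let $R_\nu$ be multiplication by $p_\nu$ followed by $P_n$. Its norm on $L^2$ is at most $\|p_\nu\|_\infty$. Put $\zeta=P_n(s\psi)$, which we may assume is in $\mathbb W$. Since $\zeta/b=\psi-\sum_\nu R_\nu\psi$, the geometric series gives

$$
\psi=\frac1b\sum_{j\ge0}\ \sum_{\nu_1,\dots,\nu_j}\ \sum_l\zeta_l\,R_{\nu_j}\cdots R_{\nu_1}e_l . \tag{B1}
$$

This sum converges absolutely in $L^2$, and so holds coefficient by coefficient.

Consider a function whose frequencies lie in an interval. Multiplication by a single mode translates the interval, and multiplication by the block lengthens it by at most $2d$. The projector $P_n$ only deletes frequencies. Hence $R_{\nu_j}\cdots R_{\nu_1}e_l$ has at most $2dj+1$ nonzero coefficients, and the Cauchy–Schwarz inequality gives

$$
\|R_{\nu_j}\cdots R_{\nu_1}e_l\|_{\mathbb W}\le\sqrt{2dj+1}\ \|p_{\nu_1}\|_\infty\cdots\|p_{\nu_j}\|_\infty .
$$

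Summing in Eq. (B1) proves the lemma with $K=b^{-1}\sum_{j\ge0}\sqrt{2dj+1}\,\rho^j$, which is finite and independent of $n$. ∎

*Proof of Theorem 3(a).* Since $t_{-k}=\overline{t_k}$, the hypotheses say that $s$ and $P_\infty g$ belong to $\mathbb W$. Lemma B.1 with $n=\infty$, together with Eq. (8), gives $\|v\|_{\mathbb W}\le K\|P_\infty g\|_{\mathbb W}<\infty$.

For finite $n$, Eq. (8) gives $P_n(sv^{(n)})=P_n(sv)$, that is,

$$
P_n\big[s(v^{(n)}-P_nv)\big]=P_n\big[s(v-P_nv)\big].
$$

Applying the lemma to $\psi=v^{(n)}-P_nv$ and using the triangle inequality, we obtain

$$
\|v^{(n)}-v\|_{\mathbb W}\le(1+K\|s\|_{\mathbb W})\,\|v-P_nv\|_{\mathbb W}.
$$

This is the second inequality in Eq. (9). The first inequality and the remaining assertions follow from $|\phi_k|\le\pi^{-1/2}$. ∎

### 2. Hölder data

We regard functions on $\mathbb T$ as periodic functions on $\mathbb R$. Every $\psi\in C^1(\mathbb T)$ lies in $\mathbb W$, because the Cauchy–Schwarz inequality and Parseval's identity give $\sum_{k\ne0}|\psi_k|\le(\sum_{k\ne0}k^{-2})^{1/2}\|\partial\psi\|_{L^2}$.

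**Lemma B.2.** *Let $s,g\in C^{m,\alpha}(\mathbb T)$, with $s>0$, $m\ge1$, and $0<\alpha<1$. If $v=P_\infty v\in\mathbb W$ and $P_\infty(sv)=P_\infty g$, then $v\in C^{m,\alpha}(\mathbb T)$.*

*Proof.* The residual $w=sv-g$ lies in $\mathbb W$ and has only negative frequencies. Their Fourier series therefore extend $v$ to the closed upper half plane and $w$ to the closed lower half plane. Both extensions are bounded, continuous, and analytic in the interior.

Fix $z=u-i\tau$ with $u\in\mathbb R$ and $\tau>0$. Let $s_u$ and $g_u$ be the Taylor polynomials of degree $m$ of $s$ and $g$ at $u$, and put $F=s_uv-g_u$. Since $v$ is bounded, Taylor's formula gives

$$
|w(\xi)-F(\xi)|\le C_1|\xi-u|^{m+\alpha}\qquad(\xi\in\mathbb R),
$$

with $C_1$ independent of $u$. The function $F(\xi)/(\xi-z)^{m+2}$ is analytic in the upper half plane and is $O(|\xi|^{-2})$ there, so its integral over $\mathbb R$ vanishes. We may therefore subtract it in Cauchy's formula for the lower half plane:

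$$
\partial^{m+1}w(z)=-\frac{(m+1)!}{2\pi i}\int_{\mathbb R}\frac{w(\xi)-F(\xi)}{(\xi-z)^{m+2}}\,d\xi .
$$

Using $|\xi-u|\le|\xi-z|$ and $\alpha<1$, we find

$$
|\partial^{m+1}w(u-i\tau)|\le C_2\int_{\mathbb R}|\xi-z|^{\alpha-2}d\xi=C_3\,\tau^{\alpha-1}. \tag{B2}
$$

The right side is integrable at $\tau=0$. Hence $\partial^mw(u-i\tau)$ converges uniformly in $u$ as $\tau\downarrow0$, and so in turn do the lower derivatives. Thus $w$ is $C^m$ on the real axis, with these limits as its derivatives. For $\delta>0$, integrate $\partial^{m+1}w$ along the three segments

$$
u\ \to\ u-i\delta\ \to\ u+\delta-i\delta\ \to\ u+\delta .
$$

Equation (B2) gives $|\partial^mw(u+\delta)-\partial^mw(u)|\le C_3(1+2/\alpha)\,\delta^\alpha$. So $w\in C^{m,\alpha}(\mathbb T)$, and the same holds for $v=(w+g)/s$. ∎

*Proof of Theorem 3(b).* The ranges $|\omega|\le\omega_0$ and $|\omega|\ge\omega_0$, the latter including infinity, are two closed arcs that cover $\mathbb T$. They carry the smooth coordinates $\omega=\tan(u/2)$ and $\eta=1/\omega=\cot(u/2)$. In these coordinates,

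$$
g=\sqrt\pi\,(1-i\omega)S_{xy}(\omega)=\sqrt\pi\,\frac{\eta-i}{\eta+i}\,(1+i/\eta)S_{xy}(1/\eta).
$$

By hypothesis, $s$ and $g$ are $C^{m,\alpha}$ on each arc, and their derivatives agree where the arcs meet. Hence $s,g\in C^{m,\alpha}(\mathbb T)\subset\mathbb W$. Part (a) gives $v\in\mathbb W$, and Lemma B.2 then gives $v\in C^{m,\alpha}(\mathbb T)$.

By Eq. (6), $\phi_0$ is smooth on $\mathbb T$. Thus $h=\phi_0v$ is $C^{m,\alpha}$ in both coordinates, which is conclusion 1. For $k\ge1$, translation by $\pi/k$ reverses the sign of the $k$th Fourier coefficient, so

$$
2k^m|h_k|\le\big\|\partial^mv(\cdot+\pi/k)-\partial^mv\big\|_\infty=O(k^{-\alpha}).
$$

This is conclusion 2. It implies $\sum_{k>n}|h_k|=O(n^{1-m-\alpha})$, and Eq. (9) gives conclusions 3 and 4. ∎
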